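# Categorical Matrix Completion without a Training Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the categorical matrix completion model of Cao and Xie when its multinomial logistic link functions are unknown. A bounded $d_1\times d_2$ matrix with nuclear norm at most $\sqrt{rd_1d_2}$ is seen through about $m$ entries, each reported as one of $K$ categories. We assume bounded link parameters and $d_2,K\le d_1$, and estimate the category probabilities in normalized squared error. Up to logarithmic factors, the minimax risk is $\sqrt{rd_1/m}$, whether or not the links are known. We give a polynomial-time estimator for unknown links with risk
$$\sqrt{rd_1/m}+\big(rKd_1d_2/m^2\big)^{1/3},$$
again up to logarithmic factors. For $m\le d_1d_2/2$ we prove a matching lower bound for all estimators that are polynomials of polylogarithmic degree. This is evidence that the number of categories carries a computational cost, although it carries no statistical one.

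## I. Introduction

Many partially observed tables contain labels, such as diagnoses, tags or multiple-choice answers, that come with no numerical values and no order. Cao and Xie [1] extended one-bit matrix completion [2] to $K$ categories. In their main example, entry $(i,j)$ falls in category $k$ with probability proportional to $\exp(a_k+b_kM_{ij})$, where $M$ is approximately of low rank. They take the intercepts $a_k$ and scores $b_k$ as known, or fit them in a separate training stage. Their error bound has a factor $K$, and they suggest that more categories make the problem harder.

In this paper, we ask whether the factor $K$ and the training stage can both be removed. We work with bounded $a_k,b_k$ and with $K$ at most the larger dimension. Statistically both can be removed, by a short argument. The resulting program is not convex, however, and our main results concern what can be computed. For $d\times d$ matrices, we give a polynomial-time estimator that reaches error $\varepsilon$ from
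$$m\approx \frac{rd}{\varepsilon^2}+\frac{d\sqrt{rK}}{\varepsilon^{3/2}} \tag{1}$$
entries, up to logarithmic factors. We also prove that low-degree polynomial estimators need this many when $m\le d^2/2$. Only the first term is needed with unlimited computation. The new term grows like $\sqrt r$ rather than $r$, so unknown links cost nothing extra when $K\lesssim r/\varepsilon$.

The closest earlier work is that of Lei, Zhang and Zhu [3] on two-community multilayer networks with unknown layer types. They find a low-degree barrier at the square root of the number of layers. This corresponds to $d\sqrt K$ in (1) for rank one and constant accuracy, as does the tensor completion threshold of Barak and Moitra [4]. Our contribution is the joint dependence on $r$, $K$ and $\varepsilon$, for a nonlinear link and over the whole nuclear norm ball, with no assumption on singular vectors or spectral gaps. Among other completion models, Klopp et al. [5] use known links and $K-1$ latent matrices, Ganti et al. [6] learn a monotone link from real-valued entries, and Zhang and Lin [7] treat nominal data from sequencing. In regression, our link with unknown scores is Anderson's stereotype model [8].

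We borrow several ideas. Brennan, Bresler and Huang [9] showed that four-cycles govern the detection of a Wishart matrix under bipartite masks. Our spectral step is a partial trace in the sense of [10], and alternating minimization from a good starting point is familiar from [11]. The lower bound uses the cumulant method of Schramm and Wein [12]. Subgraph moments related to our Lemma 4 are studied in [13].

Section II gives the model and the estimator, Section III the bounds, and Section IV some examples. Section V discusses limitations, and the appendix contains the proofs.

Throughout, $d_1\ge d_2\ge2$, $n=d_1d_2$ and $\ell=\log n$. We often write $e$ for an entry $(i,j)$. The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius, nuclear, Schatten-$q$ and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{S_q}$ and $\|\cdot\|_\infty$. For any array, $\|\cdot\|_{\rm av}$ is the root mean square of its entries, and $\langle\cdot,\cdot\rangle_{\rm av}$ is the associated inner product. An array is *centered* if its entries sum to zero. Positive constants $c,C$, and those implied by $\asymp$, depend only on the bound $B$ below.

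## II. Formulation

Fix $B\ge1$, and let $r\ge1$ and $2\le K\le d_1$. The scores absorb the scale of $M$, so we normalize the entry bound of [1] to one:
$$\mathcal S=\{X\in\mathbb R^{d_1\times d_2}:\|X\|_\infty\le1,\ \|X\|_*\le\sqrt{rn}\}.$$
The unknown parameter $(a,b,M)$ lies in $\Theta=[-B,B]^K\times[-B,B]^K\times\mathcal S$. Each entry belongs to $\Omega$ independently with probability $p=m/n$. For $e\in\Omega$ we observe independent labels $Y_e\in[K]$ with
$$\mathbb P(Y_e=k)=P_{ek}=\frac{\exp(a_k+b_kM_e)}{\sum_{k'}\exp(a_{k'}+b_{k'}M_e)}. \tag{2}$$
Estimators may use $B$, $r$ and $m$. Since $M$ is identifiable at best up to an affine map, we use the loss
$$\mathcal L(\widehat P,P)=\frac Kn\sum_{e,k}(\widehat P_{ek}-P_{ek})^2 .$$
Remark 1 translates this loss into recovery of $M$. The rates are expressed through
$$\delta=\sqrt{\frac{rd_1}m},\qquad \eta=\frac{Kn}{m^2},\qquad \Gamma=(r\eta)^{1/3}.$$

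We can move the mean of $M$ into $a$, and then subtract the means of $a$ and $b$, without changing $P$. In all upper bounds we use this centered form, for which $\|a\|_\infty\le4B$, $\|b\|_\infty\le2B$ and $M\in2\mathcal S$. It lies in
$$\Theta'=\{(a',b',X):\ a',b',X\text{ centered},\ \|a'\|_\infty,\|b'\|_\infty\le5B,\ X\in4\mathcal S\}.$$
For a triple $w=(a',b',X)$, let $P^w$ be given by (2). The log-likelihood is $F(w)=\sum_{e\in\Omega}\log P^w_{e,Y_e}$. It is concave in $X$ and in $(a',b')$ separately.

Our estimator returns $w=0$ if $\max\{\delta,\Gamma\}>1$. Otherwise it has three steps. They use an integer $J=\lceil C\ell\rceil$ and constants $\gamma,\gamma'\le1/4$ and $C_1$, which are fixed in the proofs.

**Step 1: four-cycles.** Draw independent fair bits $\chi_e\in\{0,1\}$. Let $\hat\pi_k$ be $\frac2m\#\{e\in\Omega:\chi_e=0,\ Y_e=k\}$, clipped to $[\exp(-4B)/K,\exp(4B)/K]$. With $\mathbf 1_k$ the $k$th basis vector of $\mathbb R^K$, put
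$$\xi_e=\frac{\sqrt K}{p}\,\chi_e\,\mathbb I_{[e\in\Omega]}\,(\mathbf 1_{Y_e}-\hat\pi),$$
$$G=\frac1{n^2}\sum_{i\ne i'}\sum_{j\ne j'}\langle\xi_{i'j},\xi_{i'j'}\rangle\,\xi_{ij}\xi_{ij'}^T. \tag{3}$$
Let $V$ be spanned by eigenvectors for the $J$ largest eigenvalues of the symmetric matrix $G$. If $K\le J$, let $V=\mathbb R^K$. Put $\widetilde V=\{(v_k/\hat\pi_k)_k:v\in V\}$.

**Step 2: candidate scores.** Form every vector $(\beta\tilde\varphi(v_k))_{k\in[K]}$ with the following ingredients.

- The vector $v$ lies in a $\gamma'$-net of the $\|\cdot\|_{\rm av}$ unit ball of $\widetilde V$. A grid of mesh $\gamma'/\sqrt J$ gives such a net with at most $(C/\gamma')^J$ points.
- The scalar $\beta$ is a power of $1+\gamma'$ in $[1/n,4B]$.
- The function $\tilde\varphi$ is a step function on $[-\sqrt K,\sqrt K]$. On each interval where $x$ has a fixed sign and $(1+\gamma')^j\le1+|x|<(1+\gamma')^{j+1}$, its value is an integer multiple of $\gamma'(1+\gamma')^j$ of modulus at most $C_1(1+\gamma')^j$.

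Clip each vector to $[-2B,2B]$, center it, and add the zero vector to the list. There are $O(\ell)$ intervals with $O(1)$ values each, so the list has at most $n^C$ members.

**Step 3: alternation.** For each $b^0$ in the list, start from $(0,b^0,0)$ and work in
$$\Theta(b^0)=\{(a',b',X)\in\Theta':\ \langle b'-b^0,b^0\rangle=0,\ \|b'-b^0\|\le2\gamma\|b^0\|\}.$$
Maximize $F$ alternately over $X$ and over $(a',b')$, each time to additive accuracy 1. Accept a move only if it gains at least 1, and stop when neither move is accepted. Return the final point with the largest $F$ over all $b^0$.

The range of $F$ on $\Theta'$ has length at most $Cn$. The estimator therefore consists of one eigendecomposition and $n^C$ convex programs, and runs in polynomial time for fixed $B$.

## III. Performance bounds

For $w=(a',b',X)\in\Theta'$, define the array $\theta(w)_{ek}=a'_k+b'_kX_e$. Let $w^*$ be the true triple and $\theta^*=\theta(w^*)$. Let $\mathrm{KL}(\theta)$ be the average over $e$ of the Kullback–Leibler divergence of $P_e$ from the distribution proportional to $(\exp\theta_{ek})_k$.

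Consider the convex set of arrays that are bounded by $25B$ and sum to zero over $k$. On this set all category probabilities are $\asymp1/K$. The second derivative of $\mathrm{KL}$ in a direction $\Delta$ within the set is an average of variances of the vectors $\Delta_{e\cdot}$, so it is $\asymp\|\Delta\|_{\rm av}^2$. The gradient with respect to $\langle\cdot,\cdot\rangle_{\rm av}$ at $\theta=\theta(w)$ is $K(P^w-P)$. Hence
$$\mathcal L(P^w,P)=\|\nabla \mathrm{KL}(\theta)\|_{\rm av}^2\asymp\|\theta-\theta^*\|_{\rm av}^2\asymp \mathrm{KL}(\theta). \tag{4}$$

The upper bounds rest on three lemmas. The first two control the likelihood and Step 3.

**Lemma 1.** Let $Z=\sup_{w\in\Theta'}\big|(F(w^*)-F(w))/m-\mathrm{KL}(\theta(w))\big|$. Then $\mathbb EZ\le C\delta\sqrt{1+d_2\ell/m}$.

**Lemma 2.** There is $\gamma=\gamma(B)\in(0,1/4]$ with the following property. If $b\ne0$ and a candidate satisfies $\|b^0-b\|\le\gamma\|b\|$, then the run started from it ends at a point $w$ with $\mathrm{KL}(\theta(w))\le C(Z+1/m)$.

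The third lemma shows that Step 1 finds every direction in which the signal has a large Schatten-4 norm.

**Lemma 3.** Suppose $m\ge d_1$ and $\eta\le1$. Let $\xi_e\in\mathbb R^K$ be any independent random vectors whose means $t_e$ lie within $n^{-3}$ of a subspace of dimension at most $J$. Assume
$$\|t_e\|\le C,\qquad \|\xi_e\|\le C\sqrt K/p,\qquad \mathbb E\xi_e\xi_e^T\preceq (C/p)\,\mathrm{Id}.$$
Define $V$ from (3) as in Step 1. Put $T(u)=(\langle t_{ij},u\rangle)_{ij}$ and $\bar s^2=\frac1n\sum_e\|t_e\|^2$. Then
$$\mathbb E\sup_{u\perp V,\ \|u\|\le1}\frac{\|T(u)\|_{S_4}^4}{n^2}\le C\ell^5\Big(\eta+\frac{\bar s^2}{d_2}\Big).$$

Our first theorem is the statistical benchmark, and its proof uses standard tools.

**Theorem 1 (Minimax rate).** In the model of Section II, a maximizer of $F$ over $\Theta$ satisfies
$$\sup_\Theta\mathbb E\mathcal L\le C\delta\sqrt{1+d_2\ell/m}.$$
So does the maximizer over $X\in\mathcal S$ when $(a,b)$ is known. Every estimator, even one that is given $(a,b)$, has $\sup_\Theta\mathbb E\mathcal L\ge c\min\{1,\delta\}$.

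**Theorem 2 (Upper bound).** In the model of Section II, the polynomial-time estimator of Steps 1–3 satisfies
$$\sup_\Theta\mathbb E\mathcal L\le C\log^3(d_1d_2)\left[\sqrt{\frac{rd_1}{m}}+\Big(\frac{rKd_1d_2}{m^2}\Big)^{1/3}\right].$$

**Remark 1.** By (4), both upper bounds also hold in Kullback–Leibler divergence. They give recovery of $M$ as well. Let $(\hat a,\hat b,\widehat M)$ be the estimate and $\hat\theta$ its array. Pairing each vector $(\theta^*-\hat\theta)_{e\cdot}$ with the centered scores $b\neq0$ gives
$$\min_{x,y\in\mathbb R}\frac1n\sum_e(M_e-x\widehat M_e-y)^2\le \frac{C\mathcal L}{\|b\|_{\rm av}^2}.$$

For the lower bound, say that an estimator has *degree $D$* if each $\widehat P_{ek}$ is a polynomial of degree at most $D$ in the indicators $\mathbb I_{[Y_{e'}=k']}$, $e'\in\Omega$. The coefficients may depend on $\Omega$ in any way.

We use the following random matrix. Let $D\ge1$, $0<\epsilon\le1/2$, $1\le R\le d_2$ and $\lambda=20D\ell$. Draw independent $u_i,v_j\sim N(0,\mathrm{Id}_R)$ and set
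$$W_{ij}=\frac{\langle u_i,v_j\rangle}{\sqrt R},\qquad M=\frac\epsilon\lambda\,W\,\mathbb I_{[\|W\|_\infty\le\lambda]}. \tag{5}$$
We view a set $S$ of entries as a bipartite graph, and write $\nu(S)$ for its number of vertices of degree two.

**Lemma 4.** Under (5), $\mathbb E\tanh^2M_e\ge\epsilon^2/(8\lambda^2)$. If $1\le|S|=t\le D+1$, then $\mathbb E\prod_{e\in S}\tanh M_e$ vanishes unless all degrees in $S$ are even, and its modulus is at most $(2\epsilon t^{1/4})^tR^{-\nu(S)/4}$.

**Lemma 5 (after Schramm and Wein [12]).** Let $\mu_0,\dots,\mu_N$ be random variables in $[-\frac12,\frac12]$. Given them, let $y_1,\dots,y_N$ be independent signs with means $\mu_1,\dots,\mu_N$. Let $\kappa_S$ be the joint cumulant of $(\mu_i)_{i\in S}$. Every polynomial $\Psi$ of degree at most $D$ satisfies
$$\mathbb E(\Psi(y)-\mu_0)^2\ge\mathbb E\mu_0^2-\sum_{S\ni0,\ |S|\le D+1}2^{|S|}\kappa_S^2 .$$

**Theorem 3 (Lower bound).** In the model of Section II, suppose $m\le d_1d_2/2$. For every $D\ge1$, every estimator of degree $D$ satisfies
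$$\sup_\Theta\mathbb E\mathcal L\ge\frac{c}{D^5\log^2(d_1d_2)}\min\left\{1,\ \sqrt{\frac{rd_1}{m}}+\Big(\frac{rKd_1d_2}{m^2}\Big)^{1/3}\right\}.$$

**Remark 2.** For polylogarithmic $D$, Theorems 2 and 3 match up to logarithmic factors. Even degree $n^{o(1)}$ cannot change the exponents. The second term exceeds the first exactly when $K>\sqrt{rmd_1}/d_2$, which for square matrices reads $K>\sqrt{rm/d}$.

## IV. Examples

The table evaluates the theorems at $d_1=d_2=d$ and $m=d^{3/2}$, ignoring logarithms.

| $r$ | $K$ | Minimax risk | Rate in Theorems 2 and 3 |
|---|---|---|---|
| $1$ | $d^{1/4}$ | $d^{-1/4}$ | $d^{-1/4}$ |
| $1$ | $d^{1/2}$ | $d^{-1/4}$ | $d^{-1/6}$ |
| $1$ | $d$ | $d^{-1/4}$ | $1$ |
| $d^{1/4}$ | $d^{3/8}$ | $d^{-1/8}$ | $d^{-1/8}$ |
| $d^{1/4}$ | $d^{1/2}$ | $d^{-1/8}$ | $d^{-1/12}$ |

In the last row $m=rd\sqrt K$, which is the threshold one might guess by multiplying the rank-one threshold by $r$. The error there is already polynomially small.

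## V. Discussions

Within our model, the convex program of [1] attains the minimax rate, with no factor $K$, when it is given the links and $m\ge d_2\ell$. Theorem 2 shows how far the links can be dispensed with, and Theorem 3 shows that low-degree estimators can go no further.

Theorem 3 is an unconditional statement about polynomials. It is not a lower bound for all efficient algorithms, and low-degree predictions can fail [14]. The estimator of Theorem 2 is not itself a polynomial. The exponent in its running time depends on $B$, and we make no claim of practicality. Very rare categories, which bounded intercepts exclude, and the range $K>d_1$ remain open.

## Appendix: Proofs

We use four published inequalities. The $\varepsilon$'s below are independent Rademacher signs, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

**(A)** [15] If $|\phi_e(w)-\phi_e(w')|\le\|\Phi_e(w)-\Phi_e(w')\|$ for all $w,w'$, where the $\Phi_e$ are vector-valued, then
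$$\mathbb E\sup_w\sum_e\varepsilon_e\phi_e(w)\le\sqrt2\,\mathbb E\sup_w\sum_{e,k}\varepsilon_{ek}\Phi_e(w)_k.$$

**(B)** [16, Theorem 6.20, applied after centering] For independent random vectors $X_i$ in a Euclidean space and $q\ge2$,
$$\Big\|\sum X_i\Big\|_{L^q}\le Cq\Big(\Big\|\sum X_i\Big\|_{L^2}+\big\|\max_i\|X_i\|\big\|_{L^q}\Big).$$

**(C)** [17, Theorem I] Let $S_i$ be independent mean-zero $K\times K$ matrices, and put $v=\max\{\|\sum\mathbb ES_iS_i^T\|,\|\sum\mathbb ES_i^TS_i\|\}$. Then
$$\mathbb E\Big\|\sum S_i\Big\|\le C\log(2K)\,\big(v+\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$

**(D)** [18] If $X,X'$ are jointly Gaussian with correlation $\varrho$, then $|\mathrm{Cov}(f(X),f(X'))|\le|\varrho|\sqrt{\mathrm{Var}f(X)\,\mathrm{Var}f(X')}$.

### Proof of Lemma 1

The function $\phi_e(w)=\log(KP^w_{e,Y_e})$ vanishes at $w=0$. Symmetrization therefore gives
$$\mathbb EZ\le\frac8m\,\mathbb E\sup_{w\in\Theta'}\sum_{e\in\Omega}\varepsilon_e\phi_e(w).$$
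On $\Theta'$, $\phi_e$ is $C$-Lipschitz with respect to the vector $(X_e,\,a'_{Y_e},\,b'_{Y_e},\,a'/\sqrt K,\,b'/\sqrt K)$. Apply (A) conditionally on the data. By Cauchy–Schwarz, each of the last four components contributes at most $C\sqrt{K|\Omega|}$.

The first component contributes at most $C\sqrt{rn}$ times the spectral norm of the matrix $(\varepsilon_e\mathbb I_{[e\in\Omega]})$. That norm has expectation at most $C\sqrt{pd_1+\ell}$ [2, proof of Lemma A.1]. Thus
$$\mathbb EZ\le C\delta\sqrt{1+d_2\ell/m}+C\sqrt{K/m}.$$
Finally, $K\le d_1$ gives $\sqrt{K/m}\le\delta$. ∎

### Proof of Lemma 2

In this proof all norms and inner products are the averaged ones. Put $x=\langle b,b^0\rangle/\|b^0\|^2$, so that $|x-1|\le\gamma/(1-\gamma)\le1/3$. Let $b^*=b/x$ and $M^*=xM$. Then $b^*-b^0\perp b^0$. The angle between $b$ and $b^0$ has sine at most $\gamma$, so $\|b^*-b^0\|\le2\gamma\|b^0\|$. Hence $(a,b^*,M^*)$ lies in $\Theta(b^0)$, and its array is $\theta^*$.

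Let $w=(a',b',X)$ be the final point, and put $\theta=\theta(w)$. Decompose $\Delta=\theta^*-\theta$ as $\Delta_1+\Delta_2+\Delta_3$, where
$$(\Delta_1)_{ek}=a_k-a_k'+(b_k^*-b_k')X_e,$$
$$(\Delta_2)_{ek}=b_k'(M_e^*-X_e),\qquad(\Delta_3)_{ek}=(b_k^*-b_k')(M_e^*-X_e).$$
Pairing $\Delta_{e\cdot}$ with $b^0$ gives a constant plus $\|b^0\|^2(M^*_e-X_e)$. Since $M^*-X$ is centered, $\|b^0\|\,\|M^*-X\|\le\|\Delta\|$. It follows that
$$\|\Delta_2\|\le2\|\Delta\|,\qquad\|\Delta_3\|\le4\gamma\|\Delta\|,\qquad\|\Delta_1\|\le4\|\Delta\|.$$

For $0<h\le1$ and $i=1,2$, the array $\theta+h\Delta_i$ is reached from $w$ by a feasible change of one block. Such a change gains at most 2 in $F$. Therefore $\mathrm{KL}(\theta+h\Delta_i)\ge \mathrm{KL}(\theta)-\tau$, where $\tau=2Z+2/m$. Taylor's formula gives
$$\langle\nabla \mathrm{KL}(\theta),\Delta_i\rangle\ge-\tau/h-Ch\|\Delta\|^2,\qquad i=1,2.$$
By convexity and (4),
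$$c\|\Delta\|^2\le \mathrm{KL}(\theta)\le-\langle\nabla \mathrm{KL}(\theta),\Delta\rangle\le2\tau/h+C(h+\gamma)\|\Delta\|^2 .$$
Taking $h$ and $\gamma$ to be small constants proves the lemma. ∎

### Proof of Lemma 3

Put $\eta'=\eta+\bar s^2/d_2$. We repeatedly use
$$K/p^2=n\eta,\qquad d_2/p\le n,\qquad 1/n\le1/m\le\eta\le1.$$
In particular $\|\xi_e\|\le C\sqrt{n\eta}$, $\mathbb E\|\xi_e\|^2\le CK/p$, and $\mathbb E\langle\xi_e,\xi_{e'}\rangle^2\le Cn\eta$ for $e\ne e'$. The same bounds hold for $z_e=\xi_e-t_e$.

First assume that the $t_e$ lie exactly in a subspace $U$ of dimension at most $J$. Define
$$H_{jj'}=\sum_i\langle t_{ij},t_{ij'}\rangle,\qquad Q(A)=n^{-2}\,\mathrm{tr}(AHA^T).$$
Then $H\succeq0$ and $\mathrm{tr}\,H=n\bar s^2\le Cn$. For a unit vector $u$ and $A=T(u)$ we have $H\succeq A^TA$, so
$$Q(A)\ge n^{-2}\|A^TA\|_F^2=n^{-2}\|A\|_{S_4}^4. \tag{6}$$
Expanding the last two factors in (3) gives
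$$u^TGu=\widehat Q(A)+2\langle u,\Lambda(A)\rangle+u^TNu. \tag{7}$$
Here $\widehat Q(A)$, $\Lambda(A)$ and $N$ are obtained from (3) by replacing $\xi_{ij}\xi_{ij'}^T$ with $A_{ij}A_{ij'}$, $A_{ij'}z_{ij}$ and $z_{ij}z_{ij'}^T$, respectively.

To make bounds uniform in $u$, we use one observation. Suppose a random linear map $\Phi$ on a $k$-dimensional Euclidean space satisfies $\mathbb E\|\Phi x\|^2\le\sigma^2\|x\|^2$ for all $x$. Summing over an orthonormal basis gives $\mathbb E\|\Phi\|^2\le k\sigma^2$.

*The term $\widehat Q$.* Its mean is $Q(A)$ with the terms $i=i'$ or $j=j'$ deleted. Since $|A_e|\le\|t_e\|$, the deleted terms have total modulus at most
$$n^{-2}\sum_i\Big(\sum_j\|t_{ij}\|^2\Big)^2+n^{-2}\sum_j\Big(\sum_i\|t_{ij}\|^2\Big)^2\le C\bar s^2/d_2 .$$

Next write
$$\widehat Q(A)=n^{-2}\sum_{i'}\sum_{j\ne j'}W^{i'}_{jj'}\langle\xi_{i'j},\xi_{i'j'}\rangle,\qquad W^{i'}_{jj'}=\sum_{i\ne i'}A_{ij}A_{ij'}.$$
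This is linear in the family $W=(W^{i'})$ of symmetric matrices. As $u$ varies, these families span a space of dimension at most $J^2$. Give it the norm $|W|^2=(d_1n^2)^{-1}\sum_{i'}\|W^{i'}\|_F^2$.

For any $W$ in this space, the rows $i'$ contribute independently. In row $i'$, the part linear in $z$ has variance at most $C(d_2/p)\|W^{i'}\|_F^2$. The quadratic part has variance at most $Cn\eta\|W^{i'}\|_F^2$. The total variance, including the factor $n^{-2}$, is thus at most
$$C(1/m+\eta/d_2)|W|^2\le C\eta|W|^2.$$
For the family arising from $A$ we have $0\preceq W^{i'}\preceq A^TA$, so $|W|^2\le Q(A)$ by (6). Hence, simultaneously for all unit $u$,
$$\widehat Q(A)\ge Q(A)-C\eta'-\sqrt{\Xi_1Q(A)},\qquad\mathbb E\Xi_1\le CJ^2\eta. \tag{8}$$

*The term $\Lambda$.* If $I$ is a uniformly random subset of the rows, then $\sum_{i\ne i'}=4\,\mathbb E_I\sum_{i\in I,\,i'\notin I}$. By Jensen's inequality it suffices to bound moments for each fixed $I$. Define
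$$h_{jj'}=\sum_{i'\notin I}\langle\xi_{i'j},\xi_{i'j'}\rangle\quad(j\ne j'),\qquad h_{jj}=0.$$
This symmetric matrix is independent of the rows in $I$. For any matrix $A$, the vector to be bounded is $n^{-2}\sum_{i\in I}\sum_j(Ah)_{ij}z_{ij}$. Its second moment is at most $Cp\eta n^{-3}\,\mathbb E\|Ah\|_F^2$.

The mean of $h$ is a matrix between $0$ and $H$ with its diagonal removed, and that diagonal has entries at most $Cd_1$. Therefore
$$\|A\,\mathbb Eh\|_F^2\le Cn^3Q(A)+Cd_1^2\|A\|_F^2.$$
Also, $(Ah)_{ij}$ is the sum over $i'\notin I$ of the independent variables $\langle\xi_{i'j},\sum_{j'\ne j}A_{ij'}\xi_{i'j'}\rangle$. So
$$\mathrm{Var}(Ah)_{ij}\le\frac{Cd_1}p\Big(\frac Kp+d_2\Big)\|A_{i\cdot}\|^2 .$$
Together these give
$$\mathbb E\|\Lambda(A)\|^2\le C\eta\big[Q(A)+(\eta+1/d_2)\|A\|_F^2/n\big].$$
The bracket is a positive definite quadratic form on the range of $T$, which has dimension at most $J$. For unit $u$ we have $\|A\|_F^2/n\le\bar s^2\le C$. Thus, simultaneously for all unit $u$,
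$$\|\Lambda(A)\|^2\le\Xi_2\,(Q(A)+\eta'),\qquad\mathbb E\Xi_2\le CJ\eta. \tag{9}$$

*The term $N$.* Split the columns in the same way by a set $I'$. It suffices to bound $n^{-2}\sum_{i\in I}S_i$, where
$$S_i=\sum_{j\in I'}z_{ij}y_{ij}^T,\qquad y_{ij}=\sum_{j'\notin I'}h_{jj'}z_{ij'} .$$
Given $h$, the $S_i$ are independent with mean zero. Their variance parameter in (C) is at most $Cd_1n\eta\|h\|_F^2$. Moreover,
$$\mathbb E\|h\|_F^2\le(n\bar s^2)^2+Cd_2^2d_1n\eta\le Cn^2d_2\eta'. \tag{10}$$

Let $q=2\lceil\ell\rceil$. Taking a maximum of at most $n$ variables then costs at most a factor 2 in $L^q$. Put $\rho=\max_j\|h_{j\cdot}\|$. Given $h$, inequality (B) yields
$$\|y_{ij}\|_{L^q}\le Cq\sqrt{n\eta}\,\rho,\qquad \|(y_{ij})_j\|_{L^q}\le Cq\big(\sqrt{K/p}\,\|h\|_F+\sqrt{n\eta}\,\rho\big).$$
Now condition also on $(y_{ij})_j$ and apply (B) to $S_i$ in the Frobenius norm. The resulting bound is $Cq\big(\sqrt{K/p}\,\|(y_{ij})_j\|+\sqrt{n\eta}\max_j\|y_{ij}\|\big)$. Since $(K/p)^2=Kn\eta\le d_1n\eta$, we obtain
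$$\mathbb E\big[\max_i\|S_i\|^2\,\big|\,h\big]\le Cq^4\big(d_1n\eta\|h\|_F^2+n^2\eta^2\rho^2\big). \tag{11}$$

To bound $\rho$, write $h_{j\cdot}$ as the sum over $i'\notin I$ of the independent vectors $x_{i'}=(\langle\xi_{i'j},\xi_{i'j'}\rangle)_{j'\ne j}$. Given $\xi_{i'j}$, the coordinates of $x_{i'}$ are independent and bounded by $Cn$. The conditional mean of $\|x_{i'}\|^2$ is at most $Cn\eta\,d_2/p\le Cn^2$. So (B) gives $\|x_{i'}\|_{L^q}\le Cqn$. We also have $\mathbb E\|h_{j\cdot}\|^2\le Cd_2(d_1^2+d_1n\eta)\le Cn^2$, and a second use of (B) gives $\|\rho\|_{L^q}\le Cq^2n$.

Combining this with (C), (10) and (11),
$$\mathbb E\|N\|\le C\ell^5\eta'. \tag{12}$$

*Conclusion.* We may assume $K>J$. By (6)–(9) and the AM–GM inequality, every unit $u$ satisfies
$$n^{-2}\|T(u)\|_{S_4}^4\le2u^TGu+C(\eta'+\Xi_1+\Xi_2+\|N\|). \tag{13}$$
For $u\perp U$ we have $T(u)=0$, so $u^TGu=u^TNu$. By the Courant–Fischer theorem, the $(J+1)$st largest eigenvalue of $G$ is at most $\|N\|$.

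In general, shift each $\xi_e$ deterministically by at most $n^{-3}$, so that its mean lies in $U$. This preserves the hypotheses up to constants. It changes $G$ in spectral norm, $n^{-2}\|T(u)\|_{S_4}^4$ and $\bar s^2$ by at most $Cn^{-3/2}\le C\eta$. So (13) holds for the original vectors, and the eigenvalue bound holds with an extra $C\eta$. For unit $u\perp V$ we get $u^TGu\le\|N\|+C\eta$. The lemma follows from (8), (9), (12) and (13). ∎

### Proof of Lemma 4

We have $\mathbb E\exp(W_e/2)=(1-1/(4R))^{-R/2}\le3/2$. Hence
$$\mathbb P(\|W\|_\infty>\lambda)\le3n\exp(-\lambda/2)\le n^{-D-1}/12.$$
Since $\mathbb EW_e^2=1$ and $\mathbb EW_e^4\le9$, Cauchy–Schwarz gives $\mathbb EM_e^2\ge\epsilon^2/(2\lambda^2)$. The first claim follows from $|\tanh x|\ge|x|/2$ on $[-1,1]$.

Changing the sign of one $u_i$ or $v_j$ preserves the joint law and $\|W\|_\infty$. So the moment vanishes if some degree is odd.

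Let $f(x)=\tanh(\epsilon\bar x/\lambda)$, where $\bar x$ is $x$ clipped to $[-\lambda,\lambda]$. Then $f$ is odd and $|f|\le\epsilon$. Replacing each $\tanh M_e$ by $f(W_e)$ changes the moment by at most $\epsilon^tn^{-D-1}\le\epsilon^tR^{-\nu(S)/4}$.

One side of $S$, say the rows, has $k\ge\nu(S)/2$ vertices of degree two, and $k\le t/2$. Given the $v_j$, the rows are independent. Consider a row whose neighbors are $j\ne j'$. By (D), it contributes a factor of modulus at most $\epsilon^2|\varrho_{jj'}|$, where $\varrho_{jj'}$ is the cosine of the angle between $v_j$ and $v_{j'}$. Every other edge contributes at most $\epsilon$. Finally,
$$\mathbb E\varrho_{jj'}^{2k}=\frac{1\cdot3\cdots(2k-1)}{R(R+2)\cdots(R+2k-2)}\le\Big(\frac kR\Big)^k.$$
By Hölder's inequality, $|\mathbb E\prod_{e\in S}f(W_e)|\le\epsilon^t(k/R)^{k/2}\le\epsilon^tt^{t/4}R^{-\nu(S)/4}$. ∎

### Proof of Lemma 5

We may take $\Psi$ multilinear. For $S\subset[N]$, put $\psi_S=\mathbb E\,\partial_S\Psi(\mu)$, which vanishes when $|S|>D$. The expansion
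$$\Psi(y)=\sum_S\partial_S\Psi(\mu)\prod_{i\in S}(y_i-\mu_i)$$
is orthogonal given $\mu$. Since $1-\mu_i^2\ge1/2$, Jensen's inequality gives $\mathbb E\Psi(y)^2\ge\sum_S2^{-|S|}\psi_S^2$.

In the moment–cumulant formula, group the partitions by the block containing $0$. Applied to each monomial, this gives
$$\mathbb E\mu_0\Psi(y)=\mathbb E\mu_0\Psi(\mu)=\sum_S\kappa_{S\cup\{0\}}\psi_S.$$
Now expand $\mathbb E(\Psi(y)-\mu_0)^2$ and minimize over each $\psi_S$. ∎

### Proof of Theorem 1

Either maximizer, once centered, is a point $w\in\Theta'$ with $F(w)\ge F(w^*)$. So $\mathrm{KL}(\theta(w))\le Z$, and the upper bound follows from Lemma 1 and (4).

For the lower bounds here and in Theorem 3, we may assume that $K$ is even. For odd $K$, take the model below with $K-1$ categories, and split one category into two with the same score and intercept $-\log2$. Given an estimator for the split model, add its two estimates and average over the splitting coins. This preserves degree and at most doubles the risk.

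Index the categories by $(g,y)\in[K/2]\times\{\pm1\}$. For signs $\sigma_g$, set $a=0$ and $b_{(g,y)}=y\sigma_g$. Then
$$P_{e,(g,y)}=\frac{1+y\sigma_g\tanh M_e}{K}. \tag{14}$$
With $\hat\mu_{eg}=\frac K2(\widehat P_{e,(g,1)}-\widehat P_{e,(g,-1)})$, we have
$$\mathcal L\ge\frac2{nK}\sum_{e,g}(\hat\mu_{eg}-\sigma_g\tanh M_e)^2. \tag{15}$$

For the present theorem, take all $\sigma_g=1$ and use a block construction like that of [2]. Put $\epsilon^2=\min\{1,\delta\}/2$ and $R=\min\{d_2,\lfloor r/\epsilon^2\rfloor\}$. Divide the columns into $R$ groups of size at most $2d_2/R$. In each row, give each group its own value $\pm\epsilon$.

These matrices have rank at most $R$, so their nuclear norm is at most $\epsilon\sqrt{Rn}$ and they lie in $\mathcal S$. Changing one sign changes the law of the data by a Kullback–Leibler divergence of at most $2\epsilon^2p\cdot2d_2/R\le2$. By Assouad's argument [19, Theorem 2.12], under uniform signs every test of any one sign errs with probability at least $c$. Each term in (15) therefore has expectation at least $c\epsilon^2$. ∎

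### Proof of Theorem 2

The loss is bounded on $\Theta'$, so assume $\delta,\Gamma\le1$. Then $m\ge d_1$ and $\eta\le1$. Put $s_b=\|b\|_{\rm av}$, $s_M=\|M\|_{\rm av}$ and $s=s_bs_M$.

The run from $b^0=0$ ends with likelihood at least $F(a,0,0)-2$. By (4), it has $\mathrm{KL}\le C(s^2+Z+1/m)$. Selecting the run with the largest likelihood costs at most a further $2Z$. Let $\mathcal B$ be the event that no candidate satisfies $\|b^0-b\|\le\gamma\|b\|$. Lemmas 1 and 2 give
$$\mathbb E\mathcal L\le C\sqrt\ell\,\delta+Cs^2\,\mathbb P(\mathcal B). \tag{16}$$
We may therefore assume $s^2>\delta$. Since $\delta^2\ge1/d_2$ and $s_M\le2$, this implies $s_b\ge1/n$.

*The scores are a Lipschitz function of a linear statistic.* Put
$$\pi_k=\frac1n\sum_eP_{ek},\qquad\zeta_k=\frac1{n\pi_k}\sum_eM_eP_{ek}.$$
Then $\zeta_k=\psi(b_k)$, where $\psi(x)$ is the mean of $M_e$ under weights proportional to $\exp(xM_e)/\sum_k\exp(a_k+b_kM_e)$. The derivative $\psi'(x)$ is the variance under the same weights. For $|x|\le2B$ these weights are comparable to uniform ones, so $\psi'(x)\asymp s_M^2$.

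Since $\sum_k\pi_k\zeta_k=0$ and $\pi_k\asymp1/K$, comparing the variances of $\zeta$ and $b$ under $\pi$ gives
$$\|\zeta\|_{\rm av}\asymp s_bs_M^2. \tag{17}$$
Put $v^*=\zeta/\|\zeta\|_{\rm av}$. Inverting $\psi$, and extending by constants, gives $b_k=s_b\varphi(v_k^*)$ for a $C_1$-Lipschitz function $\varphi$ on $\mathbb R$. Because $b$ is centered, $|\varphi(0)|\le C_1$.

Suppose $v^*$ is within $2\gamma'$ of $\widetilde V$ in $\|\cdot\|_{\rm av}$. Then Step 2 includes $v$, $\beta$ and $\tilde\varphi$ with
$$\|v-v^*\|_{\rm av}\le3\gamma',\qquad|\beta-s_b|\le\gamma's_b,\qquad|\tilde\varphi(x)-\varphi(x)|\le(C_1+1)\gamma'(1+|x|).$$
Clipping and centering do not increase the distance to $b$, so the resulting candidate has $\|b^0-b\|_{\rm av}\le C\gamma's_b$. Choose $\gamma'$ with $C\gamma'\le\gamma$. Then $\mathcal B$ implies
$$\mathrm{dist}_{\rm av}(\zeta,\widetilde V)>2\gamma'\|\zeta\|_{\rm av}. \tag{18}$$

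*The statistic is close to $\widetilde V$.* Condition on the bits $\chi_e$ and on the data at entries with $\chi_e=0$. The $\xi_e$ of Step 1 are then independent, with means $t_e=\chi_e\sqrt K(P_e-\hat\pi)$. They satisfy the three bounds of Lemma 3 because $P_{ek},\hat\pi_k\asymp1/K$.

Expand $\exp(b_kM_e)$ in its Taylor series. For $J=\lceil C\ell\rceil$, each $t_e$ is within $n^{-3}$ of the span of $\hat\pi$ and the vectors $(b_k^j\exp a_k)_k$, $0\le j\le J-2$. So Lemma 3 applies.

Unconditionally, $\mathbb E(\hat\pi_k-\pi_k)^2\le2\pi_k/m$. Applying (4) at $(a,0,0)$ gives $\frac Kn\sum_e\|P_e-\pi\|^2\le Cs^2$. Hence $\mathbb E\bar s^2\le C(s^2+K/m)$. As $K/m\le\eta$, the supremum $\Phi$ in Lemma 3 satisfies
$$\mathbb E\Phi\le C\ell^5(\eta+s^2/d_2). \tag{19}$$

Let $x=\frac2n\sum_eM_et_e$. For a unit vector $u\perp V$, Hölder's inequality for Schatten norms gives
$$\langle u,x\rangle\le\frac2n\|M\|_{S_{4/3}}\|T(u)\|_{S_4}\le\frac2n\|M\|_*^{1/2}\|M\|_F^{1/2}\|T(u)\|_{S_4}\le C(rs_M^2\Phi)^{1/4}.$$
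Thus the vector $\tilde\zeta_k=x_k/(\sqrt K\hat\pi_k)$ satisfies
$$\mathrm{dist}_{\rm av}(\tilde\zeta,\widetilde V)^4\le Crs_M^2\Phi. \tag{20}$$
Since $M$ is centered,
$$\tilde\zeta_k-\zeta_k=\frac1{n\hat\pi_k}\sum_e(2\chi_e-1)M_eP_{ek}-\frac1n\sum_e(2\chi_e-1)M_e+\zeta_k\Big(\frac{\pi_k}{\hat\pi_k}-1\Big).$$
Using $\hat\pi_k\ge c/K$, we get
$$\mathbb E\|\tilde\zeta-\zeta\|_{\rm av}^2\le C/n+CK/m\le C\delta^2. \tag{21}$$

*Conclusion.* Apply Markov's inequality to (18), using (17) and (19)–(21). Since $s_b\le2B$ and $r/d_2\le\delta^2$,
$$\mathbb P(\mathcal B)\le\frac{Cr\,\mathbb E\Phi}{s_b^4s_M^6}+\frac{C\delta^2}{s_b^2s_M^4}\le C\ell^5\Big(\frac{\Gamma^3}{s^6}+\frac{\delta^2}{s^4}\Big).$$
Use this bound when $s^2\ge\ell^{5/3}\Gamma+\ell^{5/2}\delta$, and $\mathbb P(\mathcal B)\le1$ otherwise. In both cases $s^2\,\mathbb P(\mathcal B)\le C(\ell^{5/3}\Gamma+\ell^{5/2}\delta)$. The theorem follows from (16). ∎

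### Proof of Theorem 3

Put $\epsilon^2=10^{-3}\min\{1,\Gamma\}/D^3$ and $\lambda=20D\ell$. In view of Theorem 1, it suffices to prove the lower bound $c\epsilon^2/\lambda^2$, and we may assume $\delta<\epsilon^2/\lambda^2$. Then
$$\epsilon^2/\lambda^2>\delta^2\ge\max\{r/d_2,\,1/m\}.$$
So $R=\lfloor r/\epsilon^2\rfloor$ satisfies $r/(2\epsilon^2)\le R\le d_2$.

Use the links (14) with independent uniform signs $\sigma_g$, and draw $M$ independently from (5). This matrix always has rank at most $R$ and entries bounded by $\epsilon$, so it lies in $\mathcal S$. Write $Y_e=(g_e,y_e)$. By (14), the $g_e$ are independent and uniform, and they are independent of $(\sigma,M)$.

Fix an entry $e_0$, condition on $e_0\notin\Omega$, and draw an independent uniform $g_{e_0}$. Now condition on $\Omega$ and all the $g_e$. The estimate $\hat\mu_{e_0g_{e_0}}$ becomes a polynomial of degree at most $D$ in the signs $y_e$. Given the parameters, these signs are independent with means $\mu_e=\sigma_{g_e}\tanh M_e$. Lemma 5 therefore applies with target $\mu_{e_0}$.

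*Cumulants.* Let $S\ni e_0$ have $t\le D+1$ entries. The cumulant $\kappa_S$ is a sum, over partitions of $S$, of products of block moments. The coefficients have total modulus at most $t^t$, because this total is the number of ordered partitions.

A product vanishes unless, in every block, all degrees are even and each value of $g_e$ occurs an even number of times. In that case a vertex of degree two in $S$ has both its edges in one block. Lemma 4 gives
$$\kappa_S^2\le(4t^{5/2}\epsilon^2)^tR^{-\nu(S)/2}.$$
Moreover, $\kappa_S=0$ unless $S$ has even degrees and its values $g_e$ can be matched in equal pairs.

We now average over $\Omega$ and the $g_e$. The probability that $S\setminus\{e_0\}\subset\Omega$ is $p^{t-1}$. The probability that the $g_e$ can be matched is at most $(t-1)!!\,(2/K)^{t/2}\le(t/K)^{t/2}$.

*Counting graphs.* Suppose $S$ has even degrees and meets $k_1$ rows and $k_2$ columns. Then $t\ge4$ and $k_1,k_2\le t/2$. Every vertex whose degree is not two has degree at least four, so
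$$\nu(S)\ge2(k_1+k_2)-t.$$
The number of such $S$ containing $e_0$ is at most
$$d_1^{k_1-1}d_2^{k_2-1}\binom{k_1k_2}{t}\le \frac{d_1^{k_1}d_2^{k_2}\,t^t}n.$$
Since $R\le d_2\le d_1$,
$$d_1^{k_1}d_2^{k_2}R^{-\nu(S)/2}\le(d_1/R)^{k_1}(d_2/R)^{k_2}R^{t/2}\le(n/R)^{t/2}.$$
Using $p\sqrt{n/K}=\eta^{-1/2}$, the sum in Lemma 5 has expectation at most
$$\frac1m\sum_{t=4}^{D+1}t^2\left(\frac{8t^4\epsilon^2}{\sqrt{\eta R}}\right)^t .$$
Because $t\le2D$ and $R\ge r/(2\epsilon^2)$, the quantity in parentheses is at most $192D^4(\epsilon^2/\Gamma)^{3/2}\le10^{-2}$. The whole expression is therefore at most $1/(16m)\le\epsilon^2/(16\lambda^2)$.

By Lemmas 4 and 5,
$$\mathbb E\big[(\hat\mu_{e_0g_{e_0}}-\mu_{e_0})^2\,\big|\,e_0\notin\Omega\big]\ge\frac{\epsilon^2}{16\lambda^2}.$$
Finally, $\mathbb P(e_0\notin\Omega)\ge1/2$. Averaging over $e_0$ in (15) shows that the risk under this prior is at least
$$\frac{\epsilon^2}{32\lambda^2}=\frac{c\min\{1,\Gamma\}}{D^5\ell^2}.\qquad∎$$
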